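# Validating Causal Inference Models with Untrusted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a treatment effect model cannot be read off a held-out sample, so validation procedures rely on a plug-in model whose accuracy is assumed. Suppose that the plug-in is built from $N$ records supplied by an untrusted party, while the validator holds $n$ records of its own. *How much can the validator gain?*

We require a confidence interval that is valid for every submission made without seeing the validator's records, and short when the submission is genuine. We assume unconfoundedness, overlap and bounded outcomes. The two nuisance functions have known uniform approximation orders $\alpha\le\beta$ (for Hölder classes, smoothness divided by dimension), with $\beta>0$ and $\alpha+\beta<1/2$. For the difference between the errors of two models, which includes the average treatment effect, we attain length

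$$n^{-1/2}+n^{-\frac{2(\alpha+\beta)}{1+4\alpha}}+N^{-\frac{\alpha+\beta}{1+2\alpha}}$$

under any feature distribution, with an extra logarithm at $\beta=1/4$. For Hölder classes this rate is optimal once $N\ge n^{2(1+2\alpha)/(1+2\alpha+2\beta)}$, and for smaller $N$ the classical lower bound persists. Thus a large enough untrusted submission permits $\sqrt n$-inference as soon as **one** nuisance function has order above $1/4$, although this is impossible from the validator's data alone. Parallel results hold for the error of a single model.

## 1. Introduction

Models of individualized treatment effects are often built by one party and used by another. A company fits a model to a large database, and a hospital or regulator with a much smaller study must decide whether the model is accurate. In supervised learning this asymmetry is harmless, since $n$ held-out labels measure the error of any bounded predictor to within $n^{-1/2}$. Causal effects come without labels.

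Alaa and van der Schaar (2019) proposed to synthesize the labels from a plug-in distribution and to correct the resulting bias with influence functions. Their guarantee requires an accurate plug-in, and they observe in their footnote 5 that plug-in validation cannot reveal this accuracy. Adding influence terms does not remove the difficulty. When the nuisance functions are rough, no estimator is uniformly $\sqrt n$-consistent (Robins et al., 2009; Theorem 2 below). The natural source of a better plug-in is the developer, who has more data and also a reason to cheat. Can such data be used **without being trusted**?

For an ordinary mean they cannot improve the rate, because a forger can shift the mean by order $n^{-1/2}$ without being detected. We show that causal validation behaves differently. Our procedure has two steps. It first fits a plug-in to the submitted records. It then uses the validator's records to *audit* the plug-in, producing an upper bound on its bias. With a genuine submission, the length of the interval is of order

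$$
\underbrace{n^{-1/2}}_{\textbf{Sampling error}}\;+\;\underbrace{n^{-\frac{2(\alpha+\beta)}{1+4\alpha}}}_{\textbf{Cost of checking}}\;+\;\underbrace{N^{-\frac{\alpha+\beta}{1+2\alpha}}}_{\textbf{Cost of convincing}} . \tag{1}
$$

Theorem 1 proves this, with an extra logarithm at $\beta=1/4$, for any feature space and feature distribution. It covers all nuisance classes with known linear approximation orders $\alpha\le\beta<1/2$. Theorem 2 gives lower bounds for Hölder classes with $\alpha+\beta<1/2$. In that setting the two theorems have three consequences.

- **A new threshold for $\sqrt n$-inference.** The classical requirement is $\alpha+\beta\ge1/2$. With a large untrusted submission, $\beta>1/4$ suffices, while $\beta<1/4$ never does.
- **The exact price of being believed.** For $\beta>1/4$, a submission of order $n^{(1+2\alpha)/(2\alpha+2\beta)}$ is necessary and sufficient for $\sqrt n$-inference. Interaction with the developer cannot reduce it.
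- **Trust can be free.** If one nuisance function is unrestricted ($\alpha=0$), untrusted records give the same exponent as trusted ones, up to $N=n^2$ or until the length reaches $n^{-1/2}$.

For $\alpha>0$ and submissions smaller than the threshold in the abstract, our bounds do not match. Section 5 states what remains open.

### Related Work

Model selection for treatment effects is usually based on doubly robust losses (Curth & van der Schaar, 2023; Lan & Syrgkanis, 2024; Gao, 2025). The guarantees of these methods involve nuisance errors that are assumed to be small. The same is true of structure-agnostic theory (Balakrishnan et al., 2023; Gu et al., 2026).

For a single trusted sample, Robins et al. (2009) proved the lower bound $n^{-2(\alpha+\beta)/(1+2\alpha+2\beta)}$ for a mean with outcomes missing at random. We call this the *classical rate*. Higher-order influence functions attain it under conditions on the feature density (Robins et al., 2017), and they attain $n^{-1/2}$ above the classical threshold (Liu et al., 2017).

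The closest statistical work is that of Liu, Mukherjee and Robins (2020). They use higher-order statistics to detect excessive bias in a doubly robust estimator. Having dropped smoothness assumptions, they can refute an interval but cannot confirm it. Our audit uses statistics of the same type, keeps the smoothness assumptions, and confirms. Auditing an estimate on a second sample also underlies the confidence balls of Robins and van der Vaart (2006).

Our notion of validity comes from proof systems for distribution testing and learning (Chiesa & Gur, 2018; Goldwasser et al., 2021; Herman & Rothblum, 2022). A recurring idea there is that checking a claimed distribution can be much cheaper than learning it.

The last two exponents in (1) are known from density problems under smooth adversarial losses. The middle one arises in testing (Tang & Yang, 2023, following Ingster, 1987) and the last in estimation (Singh et al., 2018). Our contribution is to show that they govern causal validation with untrusted data. This requires an audit that works under an unknown and possibly misreported feature distribution, and a lower bound against forged records.

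## 2. Problem Setup

### 2.1. Causal Inference from Observational Data

A record is $Z=(X,W,Y)\sim\mathbb P_\theta$. The feature $X$ takes values in a measurable space $\mathcal X$ and has law $\eta$. The treatment is $W\in\{0,1\}$, and the outcome is $Y\in[0,1]$. Write

$$\mu_w(x)=\mathbb E_\theta[Y\mid X=x,W=w],\qquad \pi(x)=\mathbb P_\theta(W=1\mid X=x),$$

and put $\omega_1=1/\pi$ and $\omega_0=1/(1-\pi)$. We assume $\kappa\le\pi\le1-\kappa$ for a known $\kappa\in(0,1/4]$. Under unconfoundedness, $T=\mu_1-\mu_0$ is the conditional average treatment effect.

■ **Targets.** A model is a fixed function $\widehat T:\mathcal X\to[-1,1]$, trained on other data. We consider its error (PEHE) and the comparison of two models:

$$\ell_\theta(\widehat T)=\mathbb E_\theta\big[(\widehat T(X)-T(X))^2\big],\qquad \Delta_\theta(\widehat T_1,\widehat T_2)=\ell_\theta(\widehat T_1)-\ell_\theta(\widehat T_2).$$

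The average treatment effect is $\Delta_\theta(-\tfrac14,\tfrac14)$. We write $\psi(\theta)$ for either target.

■ **Nuisance classes.** Let $k_j=2^j$ and $L\ge1/\kappa$. Fix known nested linear spaces $\mathcal V_0\subset\mathcal V_1\subset\cdots$ of bounded measurable functions, with $1\le\dim\mathcal V_j\le Lk_j$. A function $g$ has *order* $a\ge0$ if

$$\|g\|_\infty\le L\qquad\text{and}\qquad\inf_{v\in\mathcal V_j}\|g-v\|_\infty\le Lk_j^{-a}\quad\text{for all } j .$$

Order $0$ means only boundedness. The family $\mathcal P$ consists of all distributions in which $\mu_0,\mu_1$ have order $a_\mu$ and $\omega_0,\omega_1$ have order $a_\pi$. **The feature law $\eta$ is unrestricted.**

The *Hölder family* $\mathcal P_H$ has $\mathcal X=[0,1]^d$. In it, $\mu_0,\mu_1$ and $\pi$ lie in Hölder balls of fixed radius at least $1$, with exponents $d\,a_\mu$ and $d\,a_\pi$ respectively. Exponent $0$ imposes no smoothness. Piecewise polynomials on dyadic cubes show that $\mathcal P_H\subset\mathcal P$ for suitable $\mathcal V_j$ and $L$.

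All rates are expressed through

$$\alpha=a_\mu\wedge a_\pi,\qquad \beta=\begin{cases}a_\mu\vee a_\pi&\text{for the comparison }\Delta_\theta,\\ a_\mu&\text{for the PEHE }\ell_\theta.\end{cases} \tag{2}$$

### 2.2. Validation with an Untrusted Submission

The validator holds $\mathcal D\sim\mathbb P_\theta^{\,n}$ and receives a list $\widetilde{\mathcal D}$ of $N$ records. An interval $I(\mathcal D,\widetilde{\mathcal D})$ is *certified* at level $1-\delta$ if

$$\mathbb P_\theta^{\,n}\big(\psi(\theta)\in I(\mathcal D,\widetilde{\mathcal D})\big)\ge1-\delta\quad\text{for every }\theta\text{ in the family and every fixed }\widetilde{\mathcal D}. \tag{3}$$

The submitter may therefore know $\theta$ and the procedure, and may fabricate every record. It may not see $\mathcal D$.

A submission is *genuine* if $\widetilde{\mathcal D}\sim\mathbb P_\theta^{\,N}$ independently of $\mathcal D$. The *cost* of an interval is its expected length under a genuine submission, maximized over $\theta$. We write $\mathfrak L(n,N)$ for the smallest cost of a certified interval on $\mathcal P_H$, in the worst case over the models being validated.

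## 3. Model Validation via Audited Plug-ins

> **Input:** Trusted records $\mathcal D$, submitted records $\widetilde{\mathcal D}$, and the models.
>
> 1. **Step 1: Plug-in estimation.** Fit kernels and plug-in functions to $\widetilde{\mathcal D}$.
> 2. **Step 2: Audit.** Use $\mathcal D$ to estimate the target and to bound the plug-in bias.
>
> **Output:** A certified interval.

■ **A common form.** Both targets reduce to the following *bilinear task*. We observe bounded functions $S_0\ge0$, $S_1$, $S_2$ of $Z$. Define $\langle v,v'\rangle=\mathbb E_\theta[S_0\,v(X)v'(X)]$, with norm $\|\cdot\|$. There are unknown functions $g$ of order $\alpha$ and $h$ of order $\beta\ge\alpha$ such that

$$\mathbb E_\theta[S_1v(X)]=\langle g,v\rangle,\qquad \mathbb E_\theta[S_2v(X)]=\langle h,v\rangle\qquad\text{for all bounded }v.$$

The goal is to estimate $\langle g,h\rangle$.

For example, let $f\ge0$ be known and bounded, and put $S_0=f(X)\mathbf 1\{W=w\}$. Then $f(X)$ and $S_0Y$ can serve as $S_1$ and $S_2$, in either order. The corresponding functions are $\omega_w$ and $\mu_w$, and $\langle\omega_w,\mu_w\rangle=\mathbb E_\theta[f(X)\mu_w(X)]$.

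We split the submission into three blocks of size $m=\lfloor N/3\rfloor$. For a given task, let $k=k_J$ be the largest power of two with

$$k\le m^{1/(1+2\alpha)}\wedge n^{2/(1+4\alpha)}. \tag{4}$$

### 3.1. Step 1: Plug-in Estimation

■ **Kernels.** For each $j$ there is a finitely supported probability measure $\nu_j$ such that

$$\|v\|_\infty^2\le2\dim(\mathcal V_j)\,\|v\|_{L^2(\nu_j)}^2\qquad\text{for all }v\in\mathcal V_j.$$

This is the theorem of Kiefer and Wolfowitz (1960). It gives constant $1$ in place of $2$ when the evaluation vectors of a basis form a compact set. In general, apply it to their closure and approximate the support points.

Let $\tilde\eta$ be the empirical feature law of the first block, and put $\tilde\eta_j=(\nu_j+\tilde\eta)/2$. Let $\Phi_j$ be a vector of functions forming an orthonormal basis of $\mathcal V_j$ in $L^2(\tilde\eta_j)$. Put $K_j(x,x')=\Phi_j(x)^\top\Phi_j(x')$. Whatever is submitted,

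$$|K_j(x,x')|\le4Lk_j . \tag{5}$$

■ **The plug-in function.** Put

$$\lambda_j=k^{\beta-2\alpha-1/2}\,k_j^{-1/2-\beta},\qquad \Psi=\big(\sqrt{\lambda_j}\,\Phi_j\big)_{j\le J}.$$

Starting from $b_0=0$, make one pass over another block. For its $i$-th record, $i=1,\dots,m$, set

$$g_i=\operatorname{clip}_{[-L,L]}\big(b_{i-1}^\top\Psi\big),\qquad b_i=b_{i-1}+\big(S_{1,i}-S_{0,i}\,g_i(X_i)\big)\Psi(X_i). \tag{6}$$

The plug-in is the average $\tilde g=m^{-1}\sum_ig_i$.

The clipped update resembles that of Kakade et al. (2011). The vector $b_m$ accumulates the residuals, so a bound on $b_m$ shows that they are balanced at every scale. This idea comes from defensive forecasting (Vovk, 2007).

### 3.2. Step 2: Audit

Let $\mathbb P_n$ denote the average over $\mathcal D$, and $\mathbb U_n$ the average over distinct pairs $(Z,Z')$ in $\mathcal D$. The estimate of $\langle g,h\rangle$ is $\mathbb P_n[S_2\,\tilde g(X)]$.

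To bound its bias, form the residual $R=S_1-S_0\,\tilde g(X)$. With $t_j=k_j^{1/4}n^{-1/2}$, compute

$$\hat s_j=\big(\mathbb U_n[RR'K_j(X,X')]\big)_+^{1/2},\qquad \hat q_j=\big(\mathbb U_n[K_j(X,X')^2]/k_j\big)^{1/2},\qquad \hat u_j=\hat s_j+t_j\hat q_j .$$

The error bar of the task is

$$\widehat B=\sum_{j\le J}k_j^{-\beta}\,\hat u_j+k^{\alpha-\beta}\,\big|\mathbb P_n[R\,\tilde g(X)]\big|. \tag{7}$$

■ **What the audit checks.** The second-order statistic $\hat s_j$ measures the imbalance of the residuals at scale $j$. A forger could make it noisy by misreporting the feature law, and $\hat q_j$ charges for that noise. The last term of (7) lets the audit bound $\|g-\tilde g\|$ without assuming that $\tilde g$ is smooth.

### 3.3. From Bilinear Tasks to the PEHE

■ **Comparisons.** With $f=\widehat T_1-\widehat T_2$,

$$\Delta_\theta(\widehat T_1,\widehat T_2)=\mathbb E_\theta[\widehat T_1^2-\widehat T_2^2]-2\,\mathbb E_\theta\big[(f_+-f_-)(\mu_1-\mu_0)\big]. \tag{8}$$

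We estimate the first term by a sample average. The second consists of four bilinear tasks, whose plug-ins we fit on the third block.

■ **The PEHE.** We first fit $\tilde\mu_w$ on the second block, for $w=0,1$. The task used here has $S_0=\mathbf 1\{W=w\}$ and $S_1=S_2=S_0Y$, so that $g=h=\mu_w$ and the orders are $(\beta,\beta)$. Put $\widetilde T=\tilde\mu_1-\tilde\mu_0$. Then

$$\ell_\theta(\widehat T)=\Delta_\theta(\widehat T,\widetilde T)+\ell_\theta(\widetilde T),\qquad 0\le\ell_\theta(\widetilde T)\le\frac2\kappa\sum_{w}\mathbb E_\theta\big[\mathbf 1\{W=w\}(\mu_w-\tilde\mu_w)^2\big]. \tag{9}$$

We estimate $\Delta_\theta(\widehat T,\widetilde T)$ through (8), using the orders $(\alpha,\beta)$ from (2). The remainder $\ell_\theta(\widetilde T)$ is the error of the plug-in itself. It is bounded by the audits of the two preliminary tasks.

For either target, let $\hat\psi$ be the resulting estimate. Let $\widehat B_{\rm tot}$ be the sum of the error bars of the four or six tasks.

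### 3.4. Validity and Length

Let $\rho(n,N)$ denote the sum in (1), with $n^{-1/2}$ replaced by $n^{-1/2}\log n$ if $\beta=1/4$.

**Theorem 1.** *Let $0<\beta<1/2$, $n\ge2$, $N\ge3$ and $\delta\in(0,1)$. There are constants $C_1,C_2,C_3$, depending only on $(L,\kappa,a_\mu,a_\pi)$, such that for either target the interval*

$$I=\hat\psi\pm\big(C_1\widehat B_{\rm tot}+C_2\,\rho(n,N)/\delta\big)$$

*has the following properties.*

**(Validity)** *It is certified at level $1-\delta$ on $\mathcal P$.*

**(Length)** *Its cost is at most $C_3\,\rho(n,N)/\delta$.* □

The proof is in Appendix A. Validity uses nothing about (6) except that $|\tilde g|\le L$. The developer may therefore supply any bounded plug-in, however it was obtained.

## 4. Limits of Certification

Could another procedure make better use of the submission? The next result restricts all certified intervals.

**Theorem 2.** *Consider the Hölder family with $\beta>0$ and $\alpha+\beta<1/2$, and let $\delta\le1/4$. For either target, all $N\ge0$ and all large $n$,*

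$$\mathfrak L(n,N)\ge c\left[n^{-1/2}+n^{-\frac{2(\alpha+\beta)}{1+4\alpha}}+\min\Big\{N^{-\frac{\alpha+\beta}{1+2\alpha}},\;n^{-\frac{2(\alpha+\beta)}{1+2\alpha+2\beta}}\Big\}\right], \tag{10}$$

*where $c>0$ does not depend on $n$ or $N$. This holds even if the features are known to be uniform.*

*When the feature law is unrestricted, we also have, for each $\varepsilon>0$ and all large $n$,*

$$\mathfrak L(n,N)\ge c_\varepsilon\,(n+N)^{-(\alpha+\beta)-\varepsilon}, \tag{11}$$

*and this holds even if all $n+N$ records are trusted.* □

The proof is in Appendix B. Inequality (11) serves as a benchmark. It adapts the moment matching of Wu and Yang (2016) and Zeng et al. (2024), and we claim no novelty for it.

■ **Forging the unlearned part.** The third term of (10) rests on a specific forgery. The submitted records leave part of the rougher nuisance function undetermined. We construct a population whose confounding is aligned with exactly that part. The forged records have the law of genuine ones. Given those records, each single trusted record also has the same law as it would without the forgery. Only close pairs of trusted records carry evidence, and there are too few of them.

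■ **Interaction does not help.** Suppose that an honest developer answers the validator's questions using its $N$ records. A forger can run the same strategy on forged records. The resulting interval is a randomized function of $(\mathcal D,\widetilde{\mathcal D})$ that satisfies (3), and Theorem 2 applies to such intervals.

Comparing the two theorems gives the following. Put $N_0(n)=n^{2(1+2\alpha)/(1+2\alpha+2\beta)}$, the size at which the two entries of the minimum in (10) are equal.

**Corollary 3.** *Under the assumptions of Theorem 2, with $\delta$ fixed:*

1. *If $N\ge N_0(n)$, then $\mathfrak L(n,N)\asymp\rho(n,N)$, up to a factor $\log n$ when $\beta=1/4$. If $N\le N_0(n)$, the classical rate cannot be beaten.*
2. *If $\beta\ne1/4$, then $\mathfrak L(n,N)=O(n^{-1/2})$ if and only if $\beta>1/4$ and $N\gtrsim n^{(1+2\alpha)/(2\alpha+2\beta)}$.*
3. *If $\alpha=0$, then for all $N\ge n$,*

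$$\mathfrak L(n,N)=n^{o(1)}\big(n^{-1/2}+(N\wedge n^2)^{-\beta}\big).$$

Since $\alpha<1/4$, both $1/2$ and $2(\alpha+\beta)/(1+4\alpha)$ exceed $\alpha+\beta$. By (11) with $N=0$, a large submission therefore gives a polynomial improvement throughout this regime.

## 5. Auditing a Developer: A Case Study

### 5.1. Setup

Consider a study with seven features and outcome regressions of Hölder exponent $2$. Nothing is assumed about the propensity score except overlap. Then $\alpha=0$ and $\beta=2/7$ for both targets.

### 5.2. Results and Discussion

| Submission | Optimal certified length |
|---|---|
| None | At least $n^{-2/7-o(1)}$ |
| $n\le N\le n^{7/4}$ | $N^{-2/7}$, up to a factor $n^{o(1)}$ |
| $N\ge n^{7/4}$ | $n^{-1/2}$ |

*Table 1. Consequences of Theorems 1 and 2 in the case study.*

In the middle row, trusting the developer would not improve the exponent. In the last row, the validator attains the rate it would have if its own records included the counterfactual outcomes. A forged submission can lengthen the interval, but it cannot lower the coverage below $1-\delta$.

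These results have limits. Validity relies on unconfoundedness and on the stated nuisance classes, which the audit does not test. Short length is guaranteed for submissions drawn from the validator's population. We have not optimized constants or run experiments.

For $\alpha>0$ and $N<N_0(n)$, we have not determined $\mathfrak L(n,N)$ under unrestricted features. It lies between the bounds of Theorems 1 and 2.

## Appendix A. Proof of Theorem 1

Throughout, $C$ denotes a constant depending only on $(L,\kappa,a_\mu,a_\pi)$. Fix a bilinear task with $0\le\alpha\le\beta<1/2$. For a fixed submission, put

$$e=g-\tilde g,\qquad u_j=\mathbb E_\theta[R\,\Phi_j(X)],\qquad \Gamma=\sum_{j\le J}k_j^{-\beta}|u_j|,\qquad q_j=\big(\mathbb E_\theta K_j(X,X')^2/k_j\big)^{1/2}.$$

Here $X,X'$ are independent draws from $\eta$. Note that $\mathbb E_\theta[R\,v(X)]=\langle e,v\rangle$.

Taking differences of successive approximants, any function $v$ of order $a\le1/2$ can be written as

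$$v=\sum_{j\le J}v_j+v_*,\qquad v_j\in\mathcal V_j,\quad\|v_j\|_\infty\le Ck_j^{-a},\quad\|v_*\|_\infty\le Ck^{-a}. \tag{12}$$

### A.1. Bounding the Bias

**Lemma 1.** *For every submission,*

$$|\langle e,h\rangle|+k^{\alpha-\beta}\|e\|^2\le C\big(\Gamma+k^{\alpha-\beta}|\langle e,\tilde g\rangle|+k^{-\alpha-\beta}\big),$$

$$k^{\alpha-\beta}|\langle e,\tilde g\rangle|\le C\big(\Gamma+k^{\alpha-\beta}\|e\|^2+k^{-\alpha-\beta}\big).$$

*Proof.* For $v\in\mathcal V_j$, expanding in the basis $\Phi_j$ gives

$$|\langle e,v\rangle|\le|u_j|\,\|v\|_{L^2(\tilde\eta_j)}\le|u_j|\,\|v\|_\infty.$$

The last step holds for every submission, because $\tilde\eta_j$ is a probability measure. Apply (12) to $h$ and to $g$, and use $k^{\alpha-\beta}k_j^{-\alpha}\le k_j^{-\beta}$. This gives

$$|\langle e,h\rangle|+k^{\alpha-\beta}|\langle e,g\rangle|\le C\Gamma+Ck^{-\beta}\|e\|\le C\Gamma+\tfrac12k^{\alpha-\beta}\|e\|^2+C'k^{-\alpha-\beta}.$$

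Both claims now follow from $\|e\|^2=\langle e,g\rangle-\langle e,\tilde g\rangle$. □

### A.2. Auditing One Scale

**Lemma 2.** *For every fixed submission and every $j\le J$,*

$$\mathbb E(|u_j|-\hat u_j)_+\le Ct_j,\qquad \mathbb E\,\hat u_j\le|u_j|+Ct_j(1+q_j).$$

*Proof.* Let $V$ be a bounded random vector with mean $\bar V$, and let $V'$ be an independent copy. Put

$$F^2=\mathbb E(V^\top V')^2=\|\mathbb E VV^\top\|_{\rm Frob}^2,\qquad U=\mathbb U_n[V^\top V'].$$

Then $\mathbb EU=|\bar V|^2$. The variance formula for U-statistics gives

$$\operatorname{Var}U\le4F|\bar V|^2/n+4F^2/n^2.$$

The quantity $(\sqrt{U_+}-|\bar V|)^2$ is bounded both by $\big|U-|\bar V|^2\big|$ and by $(U-|\bar V|^2)^2/|\bar V|^2$. Use the first bound when $|\bar V|^2\le F/n$ and the second otherwise. We obtain

$$\mathbb E\big(\sqrt{U_+}-|\bar V|\big)^2\le8F/n. \tag{13}$$

First take $V=R\,\Phi_j(X)$. Then $F\le C\sqrt{k_j}\,q_j$, so

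$$\mathbb E(\hat s_j-|u_j|)^2\le Ct_j^2q_j.$$

Next take $V=\Phi_j(X)\otimes\Phi_j(X)$. Then $|\bar V|=\sqrt{k_j}\,q_j$, and (5) gives $F^2=\mathbb EK_j^4\le Ck_j^3q_j^2$. Since $k_j\le n^2$,

$$\mathbb E(\hat q_j-q_j)^2\le Cq_j\sqrt{k_j}/n\le Cq_j.$$

Thus $D=(|u_j|-\hat s_j)+t_j(q_j-\hat q_j)$ satisfies

$$\mathbb ED^2\le Ct_j^2q_j,\qquad |u_j|-\hat u_j=D-t_jq_j.$$

If $q_j=0$, then $D=0$ almost surely and the claims are immediate. Otherwise the first claim follows from $(D-t_jq_j)_+\le D^2/(4t_jq_j)$. The second follows from $\mathbb E|D|\le Ct_j\sqrt{q_j}$. □

### A.3. Genuine Submissions Pass the Audit

**Lemma 3.** *If the first block is genuine, then $\mathbb Eq_j^2\le C$ for every $j\le J$.*

*Proof.* Let $X_1,\dots,X_m$ be the features in that block, and let $X_{m+1},X_{m+2}$ be two further independent draws. Let $K^+$ be the reproducing kernel of $\mathcal V_j$ for the measure

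$$\sigma=\tfrac12\nu_j+\tfrac1{2m}\sum_{i\le m+2}\delta_{X_i}.$$

Let $H$ and $H^+$ be the $2\times2$ matrices of $K_j$ and $K^+$ at the two added points. The Woodbury identity gives $H^+=H(\mathrm{Id}+H/(2m))^{-1}$. Taking the off-diagonal entry,

$$H^+_{12}=H_{12}\big/\det\big(\mathrm{Id}+H/(2m)\big).$$

By (5) and $k_j\le m$, the determinant is at most $(1+2L)^2$.

Since $\iint(K^+)^2\,d\sigma\,d\sigma=\dim\mathcal V_j$, we have

$$\sum_{i\ne l}K^+(X_i,X_l)^2\le4m^2\dim\mathcal V_j.$$

Exchangeability gives $\mathbb E(H_{12}^+)^2\le4Lk_j$. Hence $k_j\,\mathbb Eq_j^2=\mathbb EH_{12}^2\le Ck_j$. □

**Lemma 4.** *Fix the kernels and the task. If (6) is run on an independent genuine block, then*

$$\mathbb E\|e\|^2\le Ck^{-2\alpha},\qquad\mathbb E\Gamma\le Ck^{-\alpha-\beta}.$$

*Proof.* Since $\beta<1/2$, we have $\sum_{j\le J}k_j^{1/2-\beta}\le Ck^{1/2-\beta}$. Together with (5), this gives

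$$\sup_x|\Psi(x)|^2\le Ck^{-2\alpha},\qquad\sum_{j\le J}k_j^{-2\beta}/\lambda_j\le Ck^{1+2\alpha-2\beta}. \tag{14}$$

Apply (12) to $g$. It yields a vector $b^*$ with $b^{*\top}\Psi=g-g_*$, where $\|g_*\|_\infty\le Ck^{-\alpha}$. Because $1/2+\beta-2\alpha>0$ and $k^{1+2\alpha}\le m$,

$$|b^*|^2\le C\sum_{j\le J}k_j^{-2\alpha}/\lambda_j\le Ck\le Cmk^{-2\alpha}.$$

Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ records. Expanding (6),

$$\mathbb E_{i-1}|b_i-b^*|^2\le|b_{i-1}-b^*|^2+2\big\langle g-g_i,\;b_{i-1}^\top\Psi-g+g_*\big\rangle+Ck^{-2\alpha}.$$

Since $|g|\le L$, clipping satisfies $(g-g_i)(b_{i-1}^\top\Psi-g)\le-(g-g_i)^2$ pointwise. Also $2\langle g-g_i,g_*\rangle\le\|g-g_i\|^2+Ck^{-2\alpha}$. Summing over $i$ gives

$$\mathbb E|b_m-b^*|^2+\sum_{i\le m}\mathbb E\|g-g_i\|^2\le Cmk^{-2\alpha}. \tag{15}$$

The first claim follows by convexity.

For the second claim, the conditional mean of $b_i-b_{i-1}$ is the vector $\langle g-g_i,\Psi\rangle$. These means sum to

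$$m\langle e,\Psi\rangle=m\big(\sqrt{\lambda_j}\,u_j\big)_{j\le J}.$$

So $b_m-m\langle e,\Psi\rangle$ is a sum of martingale differences. By (14), its second moment is at most $Cmk^{-2\alpha}$. By (15) and the bound on $b^*$, the same bound holds for $\mathbb E|b_m|^2$. Therefore

$$\mathbb E\sum_{j\le J}\lambda_j|u_j|^2\le Ck^{-2\alpha}/m.$$

Cauchy–Schwarz, (14) and (4) now give $\mathbb E\Gamma^2\le Ck^{1-2\beta}/m\le Ck^{-2\alpha-2\beta}$. □

### A.4. Completing the Proof

■ **The rate.** Put $r=n^{-1/2}+k^{-\alpha-\beta}+\sum_{j\le J}k_j^{-\beta}t_j$. The last sum is bounded as follows.

- If $\beta>1/4$, it is at most $Cn^{-1/2}$.
- If $\beta=1/4$, it is at most $Cn^{-1/2}\log n$.
- If $\beta<1/4$, it is at most $Ck^{1/4-\beta}n^{-1/2}$, which is at most $Ck^{-\alpha-\beta}$ by (4).

By the choice of $k$, it follows that $r\le C\rho(n,N)$.

The preliminary PEHE tasks have orders $(\beta,\beta)$, and their value of $r$ obeys the same bound. Indeed, for $\alpha\le\beta<1/2$,

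$$\frac{2\beta}{1+2\beta}\ge\frac{\alpha+\beta}{1+2\alpha},\qquad\frac{4\beta}{1+4\beta}\ge\min\Big\{\frac12,\frac{2(\alpha+\beta)}{1+4\alpha}\Big\}.$$

The first inequality reduces to $(\beta-\alpha)(1-2\beta)\ge0$. The second is immediate for $\beta\ge1/4$, and otherwise follows from $(\beta-\alpha)(1-4\beta)\ge0$.

■ **Validity.** Fix any submission. The averages $\mathbb P_n[S_2\tilde g]$ and $\mathbb P_n[R\tilde g]$ have means $\langle g,h\rangle-\langle e,h\rangle$ and $\langle e,\tilde g\rangle$. Their standard deviations are at most $Cn^{-1/2}$. The first parts of Lemmas 1 and 2 therefore give, for a constant $C_0$,

$$\mathbb E\Big(\big|\mathbb P_n[S_2\tilde g]-\langle g,h\rangle\big|+k^{\alpha-\beta}\|e\|^2-C_0\widehat B\Big)_+\le Cr. \tag{16}$$

In the preliminary tasks the two orders are equal, so the coefficient of $\|e\|^2$ in (16) is $1$. These are exactly the squared norms in (9). Summing (16) over the tasks, and using (8) and (9), gives

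$$\mathbb E\big(|\hat\psi-\psi(\theta)|-C_1\widehat B_{\rm tot}\big)_+\le C_2\,\rho(n,N).$$

Markov's inequality yields (3).

■ **Length.** The second parts of Lemmas 1 and 2 give

$$\mathbb E[\widehat B\mid\widetilde{\mathcal D}]\le C\Big(r+\Gamma+k^{\alpha-\beta}\|e\|^2+\sum_{j\le J}k_j^{-\beta}t_jq_j\Big).$$

Each task and its kernels depend only on blocks preceding the one on which (6) is run. For a genuine submission we may therefore apply Lemma 4 conditionally on those blocks. Together with Lemma 3, this gives $\mathbb E\widehat B\le Cr$. Summing over the tasks completes the proof. □

## Appendix B. Proof of Theorem 2

Constants in this appendix may also depend on $d$. Outcomes are Bernoulli and $\mu_0\equiv1/2$, so a distribution is specified by $(\eta,\pi,T)$.

For the comparison we use the models $\widehat T_1\equiv1/4$ and $\widehat T_2\equiv-1/4$. For the PEHE we use $\widehat T\equiv1$. Then $\psi=\int G(T)\,d\eta$, where $G(t)=-t$ or $G(t)=(1-t)^2$ respectively.

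Relative to the uniform law on $\{0,1\}^2$, the conditional density of $(W,Y)$ is

$$p(1,y\mid x)=2\pi(x)\big(1+2T(x)(2y-1)\big),\qquad p(0,y\mid x)=2(1-\pi(x)). \tag{17}$$

This density is affine in $(\pi,\pi T)$.

### B.1. Two Tools

A *world* is a joint law of $(\theta,\widetilde{\mathcal D})$. Given both, $\mathcal D$ is drawn from $\mathbb P_\theta^{\,n}$.

**Lemma 5.** *Suppose that the submission is genuine in world 0, and that the laws of $(\mathcal D,\widetilde{\mathcal D})$ in worlds 0 and 1 are within $1/10$ in total variation. Suppose also that, for some numbers $z$ and $\tau>0$, we have $\psi\le z$ in world 0 and $\psi\ge z+\tau$ in world 1, each with probability at least $9/10$. Then every certified interval, possibly randomized, has cost at least $\tau/5$.*

*Proof.* In world 1, (3) shows that $I$ meets $[z+\tau,\infty)$ with probability at least $9/10-\delta$. In world 0 this event therefore has probability at least $8/10-\delta$. In world 0, $I$ also meets $(-\infty,z]$ with probability at least $9/10-\delta$. Both events occur with probability at least $7/10-2\delta\ge1/5$. □

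Partition $[0,1]^d$ into $k$ equal cubes, where $k$ is now a $d$-th power. The next lemma is a conditional version of the mixture comparison of Robins et al. (2009).

**Lemma 6.** *Let $k\ge n$. Suppose that two coupled worlds share $\widetilde{\mathcal D}$ and have uniform features, with random conditional densities $p_0$ and $p_1$. Suppose that, given $\widetilde{\mathcal D}$, the restrictions of $(p_0,p_1)$ to different cubes are independent. Suppose finally that, pointwise,*

$$|p_0-1|\le\epsilon_1,\qquad|p_1-p_0|\le\epsilon_2\le\epsilon_1\le\tfrac14,\qquad\mathbb E[p_1-p_0\mid\widetilde{\mathcal D}]=0.$$

*Then the squared total variation distance between the laws of $(\mathcal D,\widetilde{\mathcal D})$ is at most $Cn^2\epsilon_1^2\epsilon_2^2/k$.*

*Proof.* Condition on $\widetilde{\mathcal D}$ and on the features in $\mathcal D$. Consider a cube containing $M$ records $z_1,\dots,z_M$. Telescoping and the zero-mean condition give

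$$\mathbb E\Big[\prod_ip_1(z_i)-\prod_ip_0(z_i)\Big]=\sum_i\mathbb E\Big[(p_1-p_0)(z_i)\Big(\prod_{l<i}p_1(z_l)\prod_{l>i}p_0(z_l)-1\Big)\Big].$$

The absolute value is at most $2M(M-1)(3/2)^M\epsilon_1\epsilon_2$. The mixture density in world 0 is at least $(3/4)^M$. Hence the chi-squared divergence of this cube is at most $M(M-1)A^M\epsilon_1^2\epsilon_2^2$, for an absolute constant $A$.

The same bound holds for the Kullback–Leibler divergence, which adds over cubes. Since $M\sim{\rm Bin}(n,1/k)$ and $k\ge n$,

$$\mathbb E[M(M-1)A^M]\le A^2e^{A}(n/k)^2.$$

Sum over the $k$ cubes and apply Pinsker's inequality. □

### B.2. Perturbations

Fix a smooth function $\varphi$ supported in the interior of the unit cube. Require $|\varphi|\le1$, $\int\varphi=0$, and value $1$ at the centre. Let $\varphi_c$ be its rescaled copy on cube $c$. Put

$$\gamma_1=c_0k^{-\alpha},\qquad\gamma_2=c_0k^{-\beta},$$

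where $c_0>0$ is a small constant.

Each perturbation below has the form $\gamma\sum_cF_c(\varphi_c)$, with $F_c(0)=0$ and uniformly bounded derivatives of $F_c$ on $[-1,1]$. If $\gamma\le c_0k^{-a}$, its Hölder norm of exponent $da$ is at most $Cc_0$. For small $c_0$, all distributions below therefore belong to $\mathcal P_H$.

There are three cases, which determine the amplitudes $(\gamma_\pi,\gamma_\mu)$ available for $\pi$ and $T$.

- **Case P:** $a_\pi\le a_\mu$, either target. Here $(\gamma_\pi,\gamma_\mu)=(\gamma_1,\gamma_2)$.
- **Case O:** $a_\pi>a_\mu$, comparison. Here $(\gamma_\pi,\gamma_\mu)=(\gamma_2,\gamma_1)$.
- **Case Q:** $a_\pi>a_\mu$, PEHE. Here $\alpha=\beta$ and $\gamma_\mu=\gamma_1=\gamma_2$, and we keep $\pi\equiv1/2$.

Let $\xi_c$ be independent uniform signs. Features are uniform until Section B.5.

### B.3. The First Two Terms of (10)

World 0 has $\pi\equiv1/2$ and $T\equiv0$. In both worlds, the submission is drawn from this distribution, independently of the signs.

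For the first term, world 1 has $\pi\equiv1/2$ and $T\equiv-c_0/\sqrt n$. The Kullback–Leibler divergence is at most $Cc_0^2$, and $\psi$ increases by at least $c_0/\sqrt n$. Lemma 5 applies.

For the second term, let $k$ be the smallest $d$-th power with $k\ge n^{2/(1+4\alpha)}$. Then $k\ge n$, since $\alpha<1/4$. In Cases P and O, world 1 is given on cube $c$ by

$$\pi=\tfrac12+\gamma_\pi\xi_c\varphi_c,\qquad T=\gamma_\mu\xi_c\varphi_c-2\gamma_1\gamma_2\varphi_c^2.$$

In Case Q, take $T=\gamma_1\xi_c\varphi_c$.

In every case, averaging over the signs gives $\mathbb E\pi=1/2$ and $\mathbb E[\pi T]=0$ pointwise. Moreover, $\psi$ increases by at least $\gamma_1\gamma_2\int\varphi^2$.

Apply Lemma 6 with $\epsilon_1=\epsilon_2=C\gamma_1$. The squared total variation distance is at most $Cn^2\gamma_1^4/k\le Cc_0^4$. Lemma 5 gives a cost of at least $ck^{-\alpha-\beta}$, as required.

### B.4. The Third Term of (10)

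In Case Q the third term is at most the second, so consider Cases P and O. Let $k$ be the smallest $d$-th power with

$$k\ge N^{1/(1+2\alpha)}\vee n^{2/(1+2\alpha+2\beta)}.$$

Then $k\ge n$, since $\alpha+\beta<1/2$.

■ **World 0.** On cube $c$, set

$$\text{P:}\quad\pi=\tfrac12+\gamma_1\xi_c\varphi_c,\quad T=0;\qquad\qquad\text{O:}\quad\pi=\tfrac12,\quad T=\gamma_1\xi_c\varphi_c.$$

The submission is genuine, and $\psi=G(0)$.

The likelihood factors over cubes, so the signs remain independent given $\widetilde{\mathcal D}$. Put

$$\bar\xi_c=\mathbb E[\xi_c\mid\widetilde{\mathcal D}],\qquad\zeta_c=\xi_c-\bar\xi_c,\qquad v_c=1-\bar\xi_c^{\,2}.$$

The quantity $\mathbb E|\bar\xi_c|$ is the total variation distance between the laws of $\widetilde{\mathcal D}$ given $\xi_c=1$ and given $\xi_c=-1$. Flipping one sign costs at most $C\gamma_1^2/k$ in Kullback–Leibler divergence per record. By convexity and Pinsker's inequality,

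$$\mathbb E\bar\xi_c^{\,2}\le\mathbb E|\bar\xi_c|\le C(N\gamma_1^2/k)^{1/2}\le Cc_0.$$

For small $c_0$, Markov's inequality shows that $\bar v=k^{-1}\sum_cv_c$ is at least $1/2$ with probability at least $9/10$.

■ **World 1.** Draw $(\xi,\widetilde{\mathcal D})$ exactly as in world 0. Then define the true distribution on cube $c$ by

$$\text{P:}\quad\pi=\tfrac12+\gamma_1\xi_c\varphi_c,\qquad T=\gamma_2\zeta_c\varphi_c-\frac{\gamma_1\gamma_2v_c\varphi_c^2}{\frac12+\gamma_1\bar\xi_c\varphi_c};$$

$$\text{O:}\quad\pi=\tfrac12+\gamma_2\zeta_c\varphi_c,\qquad T=\gamma_1\xi_c\varphi_c-2\gamma_1\gamma_2v_c\varphi_c^2.$$

This dependence of $\theta$ on $\widetilde{\mathcal D}$ is allowed, because (3) holds for every pair $(\theta,\widetilde{\mathcal D})$.

Given $\widetilde{\mathcal D}$, the variable $\zeta_c$ has mean $0$ and $\xi_c\zeta_c$ has mean $v_c$. Hence $\pi$ has the same conditional mean in both worlds. So does $\pi T$: its conditional mean is $0$ in Case P and $\gamma_1\bar\xi_c\varphi_c/2$ in Case O.

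By (17), Lemma 6 applies with $\epsilon_1=C\gamma_1$ and $\epsilon_2=C\gamma_2$. The squared total variation distance is at most $Cn^2\gamma_1^2\gamma_2^2/k\le Cc_0^4$.

In world 1,

$$\int T\le-\gamma_1\gamma_2\,\bar v\int\varphi^2.$$

Thus $\psi\ge G(0)+\tfrac12\gamma_1\gamma_2\int\varphi^2$ with probability at least $9/10$. Lemma 5 gives a cost of at least $ck^{-\alpha-\beta}$. This proves (10).

### B.5. Proof of (11)

Fix an integer $q>1/\varepsilon$. Let $k$ be the smallest $d$-th power with $k\ge(n+N)^{1+\varepsilon}$.

We use a finite set $\mathcal A$ of values $a=(\pi_a,T_a)$, with weights $s_a$.

- In Cases P and O, take $a=(\tfrac12+i\gamma_\pi,\,j\gamma_\mu)$ for $i,j\in\{\pm1\}$, with $s_a=ij/\pi_a$.
- In Case Q, take $\pi_a=\tfrac12$ and $T_a=-\gamma_1,0,\gamma_1$, with weights $1,-2,1$.

Direct calculation gives

$$\sum_as_a=\sum_as_a\pi_a=\sum_as_a\pi_aT_a=0,\qquad\sum_as_aG(T_a)\ge\gamma_1\gamma_2. \tag{18}$$

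Let $y_l=l/q$ for $l=1,\dots,q$. By Vandermonde inversion, there are weights $r_l$ with

$$\sum_lr_ly_l=1,\qquad\sum_lr_ly_l^{\,i}=0\quad(2\le i\le q).$$

For a small constant $c_q>0$, the numbers $(q|\mathcal A|)^{-1}\pm c_qs_ar_l$ define two priors on $(a,l)$. World 0 uses the minus sign and world 1 the plus sign.

Draw $(a,l)$ independently for each cube. Put feature mass $y_l/k$ at its centre and $(1-y_l)/k$ at its lowest corner. On the cube, set $\pi=\frac12+(\pi_a-\frac12)\varphi_c$ and $T=T_a\varphi_c$. The submission is genuine in both worlds.

Every cube has total mass $1/k$, so the allocation of records to cubes has the same law in both worlds. Suppose that a cube holds $M\le q$ of the $n+N$ records, with $i$ of them at its centre. The difference of the two mixture likelihoods is proportional to

$$\Big(\sum_lr_l\,y_l^{\,i}(1-y_l)^{M-i}\Big)\Big(\sum_as_a\prod_{\text{records at the centre}}p_a\Big),$$

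where $p_a$ is (17) evaluated at $a$. The first factor vanishes for $i\ge2$. By (18), the second vanishes for $i\le1$.

The total variation distance is therefore at most the probability that some cube holds more than $q$ records. This is at most $(n+N)^{q+1}/k^q$, which tends to zero.

By (18), the prior means of $\psi$ differ by at least $2c_q\gamma_1\gamma_2$. Under each prior, the standard deviation of $\psi$ is at most $C\gamma_1/\sqrt k$. This is $o(\gamma_1\gamma_2)$ because $\beta<1/2$. Chebyshev's inequality and Lemma 5 give (11).

Both worlds have genuine submissions, so the argument uses coverage only in that case. The bound therefore also holds when all records are trusted. □
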